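# Null Tails of the Studentized Maximum Mean Discrepancy: The Zone of Normal Approximation and the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Shao (2023) proved that the sample maximum mean discrepancy (MMD), studentized by a pooled variance estimate, is asymptotically normal under the null when the dimension $p$ and the total sample size $N=n+m$ diverge. For comparable sample sizes $n\le m$, we study how far into the tail this approximation extends. Suppose the components are $\alpha$-dependent, have $r\ge8$ bounded moments and satisfy the covariance conditions of Gao and Shao, and let $N^a\le p/\alpha\le N^{2-a}$ for some $a>0$. For the energy distance we find the sharp threshold $2\sqrt2\,(n/m)\log(N^{r-1}\alpha/p)$. Below it the relative error of the normal tail vanishes uniformly, and just above it an explicit distribution makes the error diverge. For Gaussian and Laplacian kernels with bandwidth of order $\sqrt p$, the approximation extends to a power of $N$, and this fails when $p/\alpha$ reaches $N^2$. We then drop all distributional assumptions and determine the largest possible null tail probability, up to a constant factor, at every threshold between one and any fixed fraction of the maximum of the statistic. At thresholds up to $\sqrt N$, this worst case has the order of a chi-square tail when $n=m$, and it is exponentially heavier when $m/n$ stays away from one.

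## 1 Introduction

Given independent samples $X_1,\dots,X_n$ from $F_X$ and $Y_1,\dots,Y_m$ from $F_Y$ on $\mathbb R^p$, the two-sample problem is to test $H_0:F_X=F_Y$. Two widely used statistics are the maximum mean discrepancy (MMD, hereafter) [Gretton et al. (2012)] and its special case, the energy distance [Székely and Rizzo (2004)]. Their high-dimensional limits have been studied by Gao and Shao (2023), Yan and Zhang (2023) and Huang et al. (2023), among others.

This article concerns the statistic $T$ of Gao and Shao (2023), which studentizes the sample MMD by a variance estimate from the pooled sample. For data with $\alpha$-dependent components, they bounded the Kolmogorov distance between the null law of $T$ and the standard normal law by $C(1/N+\alpha/p)^{1/5}$. The resulting test needs no permutations. This saving is largest when very small p-values are required, and there an absolute error bound says little. An error polynomial in $N$ controls the relative error of $\mathbb P(T\ge x)$ only for $x=O(\sqrt{\log N})$.

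One might expect much more, since $T$ is self-normalized. Student's statistic has a normal tail for $x=o(N^{1/6})$ under three moments [Shao (1999)]. Related results hold for studentized non-degenerate U-statistics [Shao and Zhou (2016)] and for Hotelling's statistic [Liu et al. (2026)]. Ge et al. (2025) give logarithmic asymptotics for self-normalized degenerate U-statistics with a fixed kernel and distribution. We know of no relative error result for $T$ beyond what the Kolmogorov distance implies.

Our first contribution is to find the exact zone of normal approximation for the energy distance. We work under the assumptions of Gao and Shao, with $p/\alpha$ between $N^a$ and $N^{2-a}$. The zone has order $\log N$, and we identify its constant. No finite number of moments makes it polynomial. In the same regime the Gaussian and Laplacian kernels do have a polynomial zone. The three kernels therefore share a central limit theorem but differ in the tail.

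Our second contribution is the worst case over all null distributions. We give upper and lower bounds for $\sup_P\mathbb P(T\ge x)$ that match up to a constant factor in finite samples. They hold in every dimension, from bounded thresholds into the large deviation range. The least favourable distributions have two atoms.

The second result rests on a tail inequality for quadratic forms under sampling without replacement. The closest inequalities are due to Hodara and Reynaud-Bouret (2019), for equal sample sizes, and to Kim et al. (2022) and Zou et al. (2026). They do not identify the optimal constant in the exponent. Skórski (2027) obtains sharp constants in a Laplace transform bound for independent, strictly sub-Gaussian coordinates, a setting that excludes unbalanced labels. Kirshner and Samorodnitsky (2021) find nearly extremal tails for polynomials on the whole discrete cube, with some slack in both the threshold and the probability. We determine both the exponent and the order of the prefactor. The result is a quadratic counterpart of the distribution-free bounds for Student's statistic in Efron (1969) and Pinelis (1994). It also shows that the chi-square calibration of Shen et al. (2022) is not uniformly valid at small levels in unbalanced designs.

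Section 2 defines the statistic and gives a geometric representation. Section 3 states the main theorems, and Section 4 discusses their limits. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. For matrices, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|_F^2=\langle A,A\rangle$. The standard normal tail is $\bar\Phi$. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Throughout, $H_0$ holds with common distribution $P$, and
$$2\le n\le m,\qquad n/N\ge\rho_0,\qquad \omega=\frac mn,\qquad b=\frac{m-n}{N},\qquad D=\frac{N(N-3)}2,$$
where $\rho_0>0$ is fixed.

## 2 The Studentized Statistic and Its Properties

### 2.1 The Definition of the Statistic

A kernel is a symmetric measurable function $k$ such that $k(z,z)=a_0$ is constant and $k(y,z)>a_0$ for $y\ne z$. The main examples are the Euclidean distance $|y-z|$, which gives the energy distance, the Gaussian kernel $-\exp\{-|y-z|^2/(2\gamma^2)\}$ and the Laplacian kernel $-\exp(-|y-z|/\gamma)$.

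Let $Z_1,\dots,Z_N$ be the pooled sample, with the $X$'s listed first, and let $K_{ij}=k(Z_i,Z_j)$. Let $w$ be the matrix with zero diagonal whose other entries are $1/\{n(n-1)\}$ within the first sample, $1/\{m(m-1)\}$ within the second, and $-1/(nm)$ between the two. The unbiased sample MMD is $\mathcal E_{n,m}=-\langle w,K\rangle$. The pooled variance estimate is
$$\mathcal V^*_{n,m}=\frac{\sum_{i\ne j}(K^*_{ij})^2}{N(N-3)}-\frac{a_0^2}{(N-1)(N-3)},\qquad K^*_{ij}=K_{ij}-\frac{(K\mathbf 1)_i+(K\mathbf 1)_j}{N-2}+\frac{\mathbf 1^\top K\mathbf 1}{(N-1)(N-2)}.$$
The statistic of Gao and Shao (2023) is
$$T=\frac{\mathcal E_{n,m}}{\sqrt{c_{n,m}\mathcal V^*_{n,m}}},\qquad c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)}.$$
We set $T=0$ when the denominator vanishes.

### 2.2 A Geometric Representation

Let $\mathcal H$ be the space of symmetric $N\times N$ matrices with zero diagonal and zero row sums, and let $\Pi$ be the orthogonal projection onto it. Put $\hat w=w/\|w\|_F$. The label vector $\varepsilon^0$ has entries $-1$ on the first sample and $+1$ on the second.

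**Proposition 1.** *(i) If $\Pi K\neq0$ and $A=-\Pi K/\|\Pi K\|_F$, then*
$$T=\sqrt D\,\langle\hat w,A\rangle=\phi\,(\varepsilon^0)^\top A\varepsilon^0,\qquad \phi=\sqrt D\,\|w\|_F/4.\tag{1}$$

*(ii) We have $\|w\|_F^{-1}=nm/N+O(1)$ and $N\max_{i,j}|\hat w_{ij}|=N\hat w_{12}=\omega+O(1/N)$.*

*(iii) If $B$ is symmetric with zero diagonal, then $\|B-\Pi B\|_F^2\le2|B\mathbf 1|^2/(N-2)$.*

The interpretation of U-centering as a projection is due to Székely and Rizzo (2014). By (1), $T/\sqrt D$ is a cosine, namely the bias-corrected distance correlation between the data and the labels [Shen et al. (2022)]. In particular $T\le\sqrt D$.

## 3 Tail Theory under the Null

### 3.1 The Zone of Normal Approximation

Fix $r\ge8$ and $U\ge2$. The integers $p\ge\alpha\ge1$ may depend on $N$, and we call $q=p/\alpha$ the effective dimension.

**Assumption 1.** The vector $Z=(z_1,\dots,z_p)^\top\sim P$, with covariance matrix $\Sigma$, satisfies the following.

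(i) For every $j$, $\{z_i\}_{i\le j}$ is independent of $\{z_i\}_{i>j+\alpha}$.

(ii) $\max_j\mathbb E|z_j|^r\le U$.

(iii) $\operatorname{tr}\Sigma\ge p/U$ and $\|\Sigma\|_F^2\ge\alpha p/U$.

Let $\mathcal P_N$ be the class of such distributions. With $r=128$, this is the null case of Assumption 2 of Gao and Shao (2023), up to the naming of constants. Define
$$L_N=\log(N^{r-1}/q),\qquad x_N^*=2\sqrt2\,\frac nm\,L_N.$$

**Theorem 2.** *Let $k$ be the Euclidean distance. Fix $a,\delta\in(0,1)$, and suppose that $N\to\infty$ with $N^a\le q\le N^{2-a}$.*

*(i) The normal approximation holds uniformly below $x_N^*$:*
$$\sup_{P\in\mathcal P_N}\ \sup_{0\le x\le(1-\delta)x_N^*}\left|\frac{\mathbb P(T\ge x)}{\bar\Phi(x)}-1\right|\to0.$$

*(ii) There are distributions $P_N\in\mathcal P_N$, not depending on $\delta$, and a constant $c>0$ such that, for large $N$,*
$$\frac{\mathbb P(T\ge x)}{\bar\Phi(x)}\ge e^{cx^2}\qquad\text{for all }(1+\delta)x_N^*\le x\le N^{a/2}.$$

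The distribution in (ii) has independent blocks of identical components. Each block equals $\pm1$, except that with probability $N^{-r}$ it equals $\pm N$.

The threshold arises as follows. One outlying observation cannot make $T$ large, but a group of them can. For the Euclidean distance, $\nu$ outliers in orthogonal directions behave like a single cluster after centering. If they all lie in the smaller sample, then $T$ is close to $\nu\omega/\sqrt2$. This event has probability about $e^{-\nu L_N}$, which exceeds the normal tail when $\nu\omega/\sqrt2>x_N^*$. Part (i) shows that no distribution in the class breaks the approximation earlier.

Bounded kernels limit the influence of such a group, provided the dimension is not too large.

**Theorem 3.** *Let $k$ be the Gaussian or Laplacian kernel with a non-random bandwidth $\gamma\in[\sqrt p/U,U\sqrt p]$. Fix $a\in(0,1)$ and let $N\to\infty$.*

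*(i) If $N^a\le q\le N^{2-a}$, there is $c>0$ such that $\mathbb P(T\ge x)/\bar\Phi(x)\to1$ uniformly over $P\in\mathcal P_N$ and $0\le x\le N^c$.*

*(ii) If $N^2\le q\le N^{2/a}$, there are $P_N\in\mathcal P_N$ such that $\mathbb P(T\ge x)/\bar\Phi(x)\to\infty$ at $x=2r\log q$. The same holds for the Euclidean distance.*

Thus the exponent $2$ in the dimension restriction of part (i) cannot be raised.

### 3.2 The Worst Case over All Distributions

We now remove Assumption 1. For a given dimension and kernel, let
$$\mathcal W_{n,m}(x)=\sup_P\mathbb P(T\ge x),$$
where $P$ ranges over all distributions on $\mathbb R^p$. This is the size of the test that rejects when $T\ge x$, under the full nonparametric null. Define
$$\psi(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s),\qquad I_b(\theta)=\psi\Big(\sqrt{b^2+\theta(1-b^2)}\Big)-\psi(b).$$

**Theorem 4.** *Fix $\theta_0\in(0,1)$. There are constants $c,C>0$, depending only on $\rho_0$ and $\theta_0$, such that for all $n,m,p$, every kernel and all $1\le x\le\theta_0\sqrt D$,*
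$$\frac c{\sqrt x}\exp\Big\{-NI_b\Big(\frac x{\sqrt D}\Big)\Big\}\ \le\ \mathcal W_{n,m}(x)\ \le\ \frac C{\sqrt x}\exp\Big\{-NI_b\Big(\frac x{\sqrt D}\Big)\Big\}.$$
*The lower bound is achieved by a distribution with two atoms.*

The upper bound uses only exchangeability. It therefore also covers bandwidths that are symmetric functions of the pooled sample, such as the median heuristic. It follows from an inequality on the set
$$S=\{\varepsilon\in\{-1,1\}^N:\mathbf 1^\top\varepsilon=Nb\}.$$
For $0\le t<N(1-b^2)$, write $J(t)=N\{\psi(\sqrt{b^2+t/N})-\psi(b)\}$.

**Proposition 5.** *Let $\varepsilon$ be uniform on $S$, and let $A\in\mathcal H$ with $\|A\|_F=1$. If $t\ge1$ and $b^2+t/N\le s_0^2<1$, then*
$$\mathbb P(\varepsilon^\top A\varepsilon\ge t)\le C(s_0)\,t^{-1/2}e^{-J(t)}.$$

At moderate thresholds the exponent in Theorem 4 is linear. Put $\kappa(\omega)=2\omega\log\omega/(\omega^2-1)$ and $\kappa(1)=1$.

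**Corollary 6.** *For $N\ge6$ and $1\le x\le\sqrt N$, with constants depending only on $\rho_0$,*
$$\mathcal W_{n,m}(x)\asymp x^{-1/2}e^{-\kappa(\omega)x/\sqrt2},\qquad \frac{\mathcal W_{n,m}(x)}{\mathbb P(\chi_1^2\ge1+\sqrt2x)}\asymp e^{\{1-\kappa(\omega)\}x/\sqrt2}.$$

The number $\kappa(\omega)$ is the variance of a Bernoulli$(n/N)$ variable divided by its optimal sub-Gaussian variance proxy [Kearns and Saul (1998)]. It is less than one for $\omega>1$. For the sample size ratios simulated by Gao and Shao (2023), its values are as follows.

| $m/n$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\kappa$ | 1 | 0.924 | 0.739 | 0.528 |

In the range of Corollary 6, the chi-square test of Shen et al. (2022) at nominal level $u\to0$ has worst-case size $u^{\kappa(\omega)+o(1)}$. This does not contradict their validity result, which is derived from the limit law under a fixed distribution. When $\omega$ stays away from one, our least favourable distribution has an atom of mass of order $x/N$, so it changes with $N$.

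## 4 Discussion

For the energy distance with $N^a\le q\le N^{2-a}$, the central limit theorem of Gao and Shao extends to relative errors up to $x_N^*$ and no further. Without distributional assumptions, the pooled studentizer still gives an exponential tail, whose exact order is found in Theorem 4.

These results have limits. We do not identify the exact zone for $q\ge N^2$, or the best exponent in Theorem 3(i). For large $r$, the threshold $x_N^*$ lies far beyond conventional levels. The constants in Theorem 4 are not explicit, and that theorem does not cover $n/N\to0$ or $x/\sqrt D\to1$.

## References

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.

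Fan, X., Grama, I. and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Process. Appl.* 123.

Gao, H. and Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* 24. arXiv:2109.14913.

Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate U-statistics. *Entropy* 27.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*.

Grama, I. and Haeusler, E. (2000). Large deviations for martingales via Cramér's method. *Stochastic Process. Appl.* 85.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13.

Hodara, P. and Reynaud-Bouret, P. (2019). Exponential inequality for chaos based on sampling without replacement. *Statist. Probab. Lett.* 146. arXiv:1808.09184.

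Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *COLT*. arXiv:2302.05686.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50. arXiv:2003.13208.

Kirshner, N. and Samorodnitsky, A. (2021). A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inform. Theory* 67. arXiv:1909.11929.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

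Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22.

Shao, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *J. Theoret. Probab.* 12.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* 22.

Shen, C., Panda, S. and Vogelstein, J. T. (2022). The chi-square test of distance correlation. *J. Comput. Graph. Statist.* 31. arXiv:1912.12150.

Skórski, M. (2027). A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

Székely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. *InterStat* 5.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42.

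Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110. arXiv:2201.00073.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

# Supplementary Material

Appendix A proves the main results. Appendix B states the published inequalities (B1)–(B4) that we use. Appendices C and D prove Lemmas 7–10.

## Appendix A. Proofs of Main Results

### A.1 Proof of Proposition 1

Among symmetric matrices, $\mathcal H^\perp$ is spanned by the diagonal matrices and the matrices $u\mathbf 1^\top+\mathbf 1u^\top$. Suppose first that $K$ has zero diagonal. The matrix with zero diagonal and off-diagonal entries $K_{ij}^*$ has zero row sums and differs from $K$ by an element of $\mathcal H^\perp$. It therefore equals $\Pi K$.

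Changing the diagonal of $K$ to $a_0$ leaves $\Pi K$ unchanged and lowers each $K^*_{ij}$ by $a_0/(N-1)$. This adds $Na_0^2/(N-1)$ to the sum of squares, and the correction term removes it. Hence $\mathcal V^*_{n,m}=\|\Pi K\|_F^2/(2D)$. Moreover $w\in\mathcal H$ and
$$\|w\|_F^2=\frac{c_{n,m}}2=\frac{(N-1)(N-2)}{n(n-1)m(m-1)}.$$
This gives (ii) and the first equality in (1).

For $A\in\mathcal H$, let $\sigma$ be the sum of its entries within the first sample. The row sums vanish, so the entries within the second sample also sum to $\sigma$, and each off-diagonal block sums to $-\sigma$. Thus $(\varepsilon^0)^\top A\varepsilon^0=4\sigma$ and $\langle w,A\rangle=\sigma\|w\|_F^2$, which completes (i).

In (iii), $E=B-\Pi B$ has zero diagonal and off-diagonal entries $u_i+u_j$ for some $u$. The claim follows from
$$2(N-2)|u|^2\le\|E\|_F^2=\langle B,E\rangle=2u^\top B\mathbf 1.\qquad\square$$

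### A.2 Proofs of Theorem 2(i) and Theorem 3(i)

Constants here depend only on $r,U,a,\delta,\rho_0$; for Theorem 3, take $\delta=1/2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $\exp(-N^c)$ for large $N$, uniformly over $\mathcal P_N$.

**Normalization.** Center the data, and divide both the data and the bandwidth by $\sqrt\alpha$. Since $T$ is unchanged when $k$ is multiplied by a positive constant, we may take $k(y,z)=f(|y-z|)$ with
$$f(u)=u,\qquad f(u)=-\gamma e^{-u^2/(2\gamma^2)}\qquad\text{or}\qquad f(u)=-\gamma e^{-u/\gamma},\qquad\gamma\asymp\sqrt q.\tag{2}$$
In each case $f$ is 1-Lipschitz.

**Truncation.** Put $\eta=\min(a/8,\delta/r)$ and $R=N^{1-\eta}$. For the Euclidean distance, let $\pi=P(|Z|>R)$ and $P'=P(\,\cdot\mid|Z|\le R)$. For the two bounded kernels, let $\pi=0$ and $P'=P$.

We generate the sample as follows. Take $Z_1',\dots,Z_N'$ iid from $P'$. Independently, form a set $O$ by including each index with probability $\pi$. Set $Z_i=Z_i'$ for $i\notin O$, and draw $Z_i$ independently from $P(\,\cdot\mid|Z|>R)$ for $i\in O$. For $y,z\in\mathbb R^p$, define
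$$d(y,z)=k(y,z)-\mathbb Ek(y,Z_1')-\mathbb Ek(Z_1',z)+\mathbb Ek(Z_1',Z_2'),\qquad V=\mathbb Ed(Z_1',Z_2')^2.$$
Let $M$ and $M'$ have zero diagonals and entries $d(Z_i,Z_j)$ and $d(Z_i',Z_j')$, respectively. Then $\Pi K=\Pi M$. Let $T'$ be the statistic computed from the $Z_i'$, and let $G=-\langle\hat w,M'\rangle/\sqrt{2V}$.

For the bounded kernels $T=T'$, so Theorem 3(i) is Lemma 8(iii). From now on $k$ is the Euclidean distance and $0\le x\le(1-\delta)x_N^*$.

**No outliers, or very many.** We have $5\log N\le L_N\le r\log N$. By Lemma 7(i),
$$N\pi\le CN^{\delta}e^{-L_N}\to0.\tag{3}$$
Lemma 8(iii) therefore gives $\mathbb P(T\ge x,\,O=\emptyset)=(1+o(1))\bar\Phi(x)$. Also $\mathbb P(|O|\ge\nu)\le(N\pi)^\nu$, so $\mathbb P(|O|>\log^3N)=o(\bar\Phi(x))$.

**A small group of outliers.** Condition on $O$ and $(Z_i)_{i\in O}$, with $1\le\nu=|O|\le\log^3N$. This does not change the law of the $Z_i'$. Write $M=M'+H+E$, where $H$ is the $O\times O$ block of $M$, padded with zeros.

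The entries of $E$ are $d(Z_i,Z_j')-d(Z_i',Z_j')$ for $i\in O$, $j\notin O$. They are $-d(Z_i',Z_j')$ for distinct $i,j\in O$, and zero for $i,j\notin O$. By Lemmas 7(ii) and 8(i), w.o.p.
$$\|E\|_F\le C\nu N^{1-\eta/2},\qquad|\langle\hat w,E\rangle|\le C\nu^2N^{-\eta/2}.$$
Proposition 1(iii) and Lemma 7(ii) give
$$\|H-\Pi H\|_F\le C\sqrt{\nu/N}\,\|H\|_F,\qquad|\langle M',H\rangle|\le4R\nu\|H\|_F.$$
Together with Lemma 8(ii) and $V\asymp1$, these bounds show that w.o.p.
$$\|\Pi M\|_F^2=(N^2V+\|H\|_F^2)\{1+O(N^{-c})\}.$$

Let $h_\nu=\nu N\hat w_{12}/\sqrt2=\nu\{\omega+o(1)\}/\sqrt2$. Since $\sqrt D\le N/\sqrt2$, w.o.p.
$$-\sqrt D\,\langle\hat w,M\rangle\le N\sqrt V\,G_++h_\nu\|H\|_F+N^{1-c}.$$
The Cauchy–Schwarz inequality now yields
$$T\le(1+CN^{-c})\sqrt{G_+^2+h_\nu^2}+CN^{-c}.$$

As $x=O(\log N)$, the event $T\ge x$ forces $G_+^2\ge x^2-h_\nu^2-1$, outside the exceptional event. By Lemma 8(iii), its conditional probability is at most
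$$Ce^{-(x^2-h_\nu^2)_+/2}\le Ce^{-x^2/2}e^{xh_\nu/2}\le C(1+x)\bar\Phi(x)\,e^{\nu(1-\delta+o(1))L_N}.$$
Multiplying by $(N\pi)^\nu$ and using (3), we obtain
$$\frac{\mathbb P(T\ge x,\ 1\le|O|\le\log^3N)}{\bar\Phi(x)}\le C\log N\sum_{\nu\ge1}N^{-3\delta\nu}\to0.\qquad\square$$

### A.3 Proofs of Theorem 2(ii) and Theorem 3(ii)

Let $q_0=\lfloor q\rfloor$. In both constructions we take independent variables $\zeta_1,\dots,\zeta_{q_0}$, repeat each $\alpha$ times, and set any remaining components to zero. Each variable will have $r$th absolute moment at most 2, and all but at most one will have variance at least 1. Assumption 1 then holds for large $N$. After the normalization (2), we may treat the observations as copies of $\zeta\in\mathbb R^{q_0}$.

**Theorem 2(ii).** Let the $\zeta_\ell$ be symmetric, with $|\zeta_\ell|=N$ with probability $N^{-r}$ and $|\zeta_\ell|=1$ otherwise. Call a value of modulus $N$ a jump. Put $\nu=\lceil(1+\delta/2)\sqrt2x/\omega\rceil$. For large $N$, $\nu\le\min(n,q_0/2)$.

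Consider the event that there are exactly $\nu$ jumps, lying in distinct coordinates and in distinct observations of the first sample. Its probability is at least
$$\binom n\nu(q_0/2)^\nu N^{-r\nu}(1-N^{-r})^{Nq_0}\ge\tfrac12\exp\{-\nu L_N-\nu\log(C\nu)\}.$$
On this event, condition on the moduli of all entries, and let $O$ be the set of observations with a jump.

The signs remain iid. The distance $K_{ij}$ depends only on the coordinatewise product of the sign vectors of $Z_i$ and $Z_j$, so the distances are pairwise independent. No two observations jump in the same coordinate, and hence
$$\operatorname{Var}K_{ij}\le\frac{\operatorname{Var}(K_{ij}^2)}{\mathbb EK_{ij}^2}=\frac{4\sum_\ell Z_{i\ell}^2Z_{j\ell}^2}{|Z_i|^2+|Z_j|^2}\le4.$$
According as $0$, $1$ or $2$ of the indices lie in $O$, the mean of $K_{ij}$ is
$$m_0=O(\sqrt q),\qquad m_1=N+O(\sqrt q),\qquad m_2=\sqrt2N+O(\sqrt q).$$
Thus $2m_1-m_0-m_2=\{2-\sqrt2+o(1)\}N$. By Lemma 9, $T\ge x$ with conditional probability at least $1/2$.

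Finally, $\nu\log(C\nu)=o(x^2)$ and
$$\nu L_N=\{1+\delta/2+o(1)\}\frac{xx_N^*}2\le\frac{1+\delta/2+o(1)}{1+\delta}\cdot\frac{x^2}2.$$
Since $\bar\Phi(x)\le e^{-x^2/2}$, the claim follows.

**Theorem 3(ii).** Let $\zeta_1=\sqrt q$ with probability $q^{-r/2}$, and $\zeta_1=0$ otherwise. Let the other $\zeta_\ell$ be uniform signs. Put $\nu=\lceil3x/2\rceil$. With probability at least $\frac12q^{-r\nu/2}$, the first coordinate is nonzero exactly for the observations in $O=\{1,\dots,\nu\}$.

Given this event, the $K_{ij}$ are pairwise independent as before. Their variances are at most 4, because $f$ is 1-Lipschitz. Their means satisfy
$$m_0=m_2=f(\sqrt{2q})+o(\sqrt q),\qquad m_1=f(\sqrt{3q})+o(\sqrt q).$$
For each function in (2), $f'\ge c$ on $[\sqrt{2q},\sqrt{3q}]$. Hence $2m_1-m_0-m_2\ge c\sqrt q\ge cN$. Since $3/2>\sqrt2$, Lemma 9 gives
$$\mathbb P(T\ge x)\ge\tfrac14q^{-r\nu/2}=\exp\{-(3/8+o(1))x^2\}.\qquad\square$$

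### A.4 Proof of Proposition 5

Constants here depend only on $s_0$. We combine exponential tilting with an anti-concentration bound, as Talagrand (1995) did for linear forms.

**Step 1: a reference measure.** Let $Q=\varepsilon^\top A\varepsilon$ and
$$s=\sqrt{b^2+t/N},\qquad\lambda=\frac{\operatorname{artanh}s}{s},\qquad\ell=\frac{\lambda s^2}2-\psi(s).$$
Then $1\le\lambda\le\Lambda$ for some $\Lambda=\Lambda(s_0)$. Define
$$W(h)=\frac{h^2}{2\lambda}-\log\cosh h+\ell.$$
Since $\tanh(h)/h$ decreases in $|h|$, the function $W$ is minimized at $\pm\lambda s$. The identity $\psi(s)=\lambda s^2-\log\cosh(\lambda s)$ shows that the minimum is zero. As $W''\le1$, we obtain
$$W\ge0,\qquad\ell=W(0)\ge0,\qquad(W')^2\le2W.\tag{4}$$

Let $\mu=\bigotimes_i\mu_i$, where $\mu_i$ gives mass $\frac12\exp(\lambda b\varepsilon_i-\lambda b^2/2-\ell)$ to $\varepsilon_i=\pm1$. For every real $u$,
$$\int e^{u(\varepsilon_i-b)}\,d\mu_i=\exp\Big\{\frac{u^2}{2\lambda}-W(\lambda b+u)\Big\}\le e^{u^2/(2\lambda)}.\tag{5}$$
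Each point of $S$ has $\mu$-mass $2^{-N}e^{N\psi(s)-\lambda t/2}$. Stirling's formula gives $|S|\ge cN^{-1/2}2^Ne^{-N\psi(b)}$. It therefore suffices to prove
$$\mu(S,\ Q\ge t)\le C(Nt)^{-1/2}e^{-\lambda t/2}.\tag{6}$$

Let $a_1$ be the largest eigenvalue of $A$, with unit eigenvector $v$. Since $\operatorname{tr}A=0$, we have $0<a_1<1$, and then $v\perp\mathbf 1$. Put $B=A-a_1vv^\top$ and $\delta=\|B\|_F=\sqrt{1-a_1^2}$. A constant $\delta_0\le1/2$ will be fixed in Step 5.

**Step 2: matrices far from rank one.** Suppose $\delta>\delta_0$. Choose $c>0$ with $(1+c)\sqrt{1-\delta_0^2}<1$. Since $A\mathbf 1=0$, we have $Q=(\varepsilon-b\mathbf 1)^\top A(\varepsilon-b\mathbf 1)$. By (5), Lemma 10 applies to $\mu$ with $\sigma^2=1/\lambda$ and the matrix $(1+c)\lambda A$. It gives
$$\int_Se^{(1+c)\lambda Q/2}\,d\mu\le CN^{-1/2}.$$
Markov's inequality yields (6).

**Step 3: tilting near rank one.** Suppose now $\delta\le\delta_0$. Write $Q=a_1L^2+Q_1$, where $L=v^\top\varepsilon$ and $Q_1=\varepsilon^\top B\varepsilon$. Since $v$ may be replaced by $-v$, it suffices to bound the $\mu$-measure of
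$$F=S\cap\{Q\ge t,\ L\ge0\}.$$
Put $y=\sqrt{t/a_1}$, so that $t(1+\delta^2/2)\le y^2\le2t$. Set
$$z_i=yv_i,\qquad h_i=\lambda(b+z_i),\qquad\mathbf W=\sum_iW(h_i),\qquad Y=y(L-y).$$
Let $\mathbb P_h$ be the product probability on $\{-1,1\}^N$ with means $\tanh h_i$. Since $|h|^2=\lambda^2(Nb^2+y^2)$,
$$\frac{d\mu}{d\mathbb P_h}=\exp(-\lambda y^2/2-\lambda Y-\mathbf W).\tag{7}$$
If $Y<0$ on $F$, then $0\le L<y$, and so
$$-Y\le y^2-L^2\le Q_1/a_1\le2Q_1.\tag{8}$$

**Step 4: two estimates under $\mathbb P_h$.** We claim that
$$\sup_j\mathbb P_h(S,\ j\le Y<j+1)\le C(Nt)^{-1/2}e^{\mathbf W/2},\tag{9}$$
$$\mathbb E_h[e^{Q_1/(4\delta)};S]\le CN^{-1/2}e^{C_1\mathbf W},\tag{10}$$
with constants that do not depend on $\delta_0$.

Let $\mathcal I=\{i:|z_i|\le6\}$. Since $t\le N$, we have $|\mathcal I^c|\le y^2/36\le N/18$. For $i\in\mathcal I$, both signs have $\mathbb P_h$-probability at least $c$. By Hoeffding's lemma, $\mathbb P_h$ therefore satisfies the hypotheses of Lemma 10 with $\sigma=1$ and $\eta=1/2$. In particular $\mathbb P_h(S)\le CN^{-1/2}$, which proves (9) when $\mathbf W>t/16$.

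Suppose $\mathbf W\le t/16$. For $i\notin\mathcal I$,
$$W(h_i)\ge\lambda\{(b+z_i)^2/2-|b+z_i|\}\ge z_i^2/8.$$
Hence $\sum_{\mathcal I^c}z_i^2\le t/2\le\sum_{\mathcal I}z_i^2$. Using $\sum_iz_i=0$ and Cauchy–Schwarz on $\mathcal I^c$, we get
$$|\mathcal I|\sum_{\mathcal I}z_i^2-\Big(\sum_{\mathcal I}z_i\Big)^2\ge(|\mathcal I|-|\mathcal I^c|)\frac t2\ge\frac{Nt}4.$$
For $|u_1|,|u_2|\le1/7$, the characteristic function of $(\mathbf 1^\top\varepsilon,z^\top\varepsilon)$ has modulus at most $\exp\{-c\sum_{\mathcal I}(u_1+u_2z_i)^2\}$. By the preceding determinant bound, the integral of this function is at most $C(Nt)^{-1/2}$. Since $Y=z^\top\varepsilon-y^2$, inequality (B4) proves (9).

For (10), put $\zeta_i=\varepsilon_i-\tanh h_i$ and $u_i=\tanh h_i-h_i/\lambda=-W'(h_i)$. By (4), $|u|^2\le2\mathbf W$. The matrix $B$ annihilates $\mathbf 1$ and $v$, and therefore $h$. Thus $Q_1=(\zeta+u)^\top B(\zeta+u)$. The diagonal entries $-a_1v_i^2$ of $B$ are nonpositive. Writing $B_0$ for its off-diagonal part, we have
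$$\frac{Q_1}{4\delta}\le\frac12\zeta^\top\frac{B_0}{2\delta}\zeta+\frac{(Bu)^\top\zeta}{2\delta}+\frac{|u|^2}4.$$
Since $\|B_0\|_F\le\delta$ and $|Bu|\le\delta|u|$, Lemma 10 gives (10).

**Step 5: summation.** Let $p_j=\mathbb P_h(F,\ j\le Y<j+1)$ for integers $j$. For $j\ge0$ we use (9). For $j\le-1$, (8) and (10) also give
$$p_j\le CN^{-1/2}\exp\{C_1\mathbf W-(|j|-1)/(8\delta)\}.$$
Put $\vartheta=8\delta(\Lambda+1)$. Fix $\delta_0$ small enough that $\vartheta\le1$ and $C_1\vartheta\le1/2$. The geometric mean of the last bound and (9), with weights $\vartheta$ and $1-\vartheta$, gives
$$p_j\le C(Nt)^{-1/2}\,t^{\vartheta/2}\,e^{\mathbf W-(\Lambda+1)(|j|-1)},\qquad j\le-1.$$
By (7),
$$\mu(F)\le e^{-\lambda y^2/2-\mathbf W}\sum_je^{-\lambda j}p_j\le C(Nt)^{-1/2}e^{-\lambda t/2}\exp(C\delta\log t-\delta^2t/4).$$
The last exponent is at most $C^2(\log t)^2/t$, which is bounded for $t\ge1$. This proves (6). $\square$

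### A.5 Proof of Theorem 4

Let $t_x=N(1-b^2)x/\sqrt D$. Then $t_x\asymp x$ and $J(t_x)=NI_b(x/\sqrt D)$. By Proposition 1(ii), $x/\phi=t_x+O(1)$.

For large $N$, every $t=t_x+O(1)$ satisfies $b^2+t/N\le s_0^2$ for some $s_0=s_0(\rho_0,\theta_0)<1$. In this range $J'(t)=\lambda/2$ is bounded, with $\lambda$ as in Section A.4. Hence $J(t)=J(t_x)+O(1)$.

**Upper bound.** The pooled sample is exchangeable, and $\Pi$ commutes with permutations of the indices. By (1), $T$ has the law of $\phi\,\varepsilon^\top A\varepsilon$, where $\varepsilon$ is uniform on $S$ and independent of $A$. Here $A=0$ if $\Pi K=0$.

If $x$ exceeds a large constant, then $N$ is large, and we apply Proposition 5 conditionally on $A$ with $t=x/\phi$. For bounded $x$, the bound holds after enlarging $C$.

**Lower bound.** Choose distinct points $z_+,z_-$, and let $Z_i=z_{\sigma_i}$ for iid signs $\sigma_i$. Then $-\Pi K$ is a positive multiple of $\Pi(\sigma\sigma^\top)$.

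If $N$ is bounded, take the signs uniform. Section A.1 shows that $\Pi\{\varepsilon^0(\varepsilon^0)^\top\}=4w/\|w\|_F^2$. The event $\sigma=\varepsilon^0$ therefore gives $T=\sqrt D$, and it has probability $2^{-N}$.

For large $N$, put
$$t=\max\{x/\phi+4,\ 625/(1-s_0^2)\}=t_x+O(1),$$
and define $s,\lambda$ as in Section A.4. Under the null law $\mathbb P$, let the $\sigma_i$ have mean $\beta=b/s$. Define a second product law by
$$\frac{d\mathbb P_1}{d\mathbb P}=\prod_i\frac{1+s\varepsilon_i^0\sigma_i}{1+b\varepsilon_i^0}=e^{J(t)+\lambda Y},\qquad Y=s(\sigma^\top\varepsilon^0-Ns).$$
The second equality uses $\log(1+su)=\psi(s)+\lambda s(u-s)$ for $u=\pm1$.

Under $\mathbb P_1$, the variable $\varepsilon_i^0\sigma_i$ has mean $(\beta\varepsilon_i^0+s)/(1+b\varepsilon_i^0)$ and variance $(1-\beta^2)(1-s^2)/(1+b\varepsilon_i^0)^2$. Summing over $i$ gives
$$\mathbb E_1Y=0,\qquad\varsigma^2:=\operatorname{Var}_1Y=t\,\frac{1-s^2}{1-b^2}\in[625,t].$$
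The centered summands of $Y$ are bounded by 2. The Berry–Esseen theorem yields
$$\mathbb P_1(0\le Y\le25)\ge\frac12-\bar\Phi(25/\varsigma)-\frac4\varsigma\ge\frac1\varsigma.$$
Consequently $\mathbb P(Y\ge0)\ge ct^{-1/2}e^{-J(t)}$.

It remains to show that $Y\ge0$ implies $T\ge x$. On this event $\sigma$ is not constant, because $s>b$. Let $v$ be the unit vector along the component of $\sigma$ orthogonal to $\mathbf 1$, and put $L=v^\top\varepsilon^0$. Projecting $\varepsilon^0$ onto the span of $\mathbf 1$ and $\sigma$ gives
$$Nb^2+L^2\ge(\sigma^\top\varepsilon^0)^2/N\ge Ns^2,$$
so $L^2\ge t$. The entries of $v$ sum to $-L/2$ on the first sample and to $L/2$ on the second. Hence
$$v^\top wv=\frac{L^2}4\|w\|_F^2-\frac{\sum_{i\le n}v_i^2}{n(n-1)}-\frac{\sum_{i>n}v_i^2}{m(m-1)}\ge\Big(\frac t4-1\Big)\|w\|_F^2>0.$$
Now $-\Pi K$ is a positive multiple of $\Pi(vv^\top)$, whose norm is at most one. By (1), $T\ge\phi(t-4)\ge x$. $\square$

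### A.6 Proof of Corollary 6

Apply Theorem 4 with $\theta_0=\sqrt{2/3}$. The function $u\mapsto\psi(\sqrt u)$ is smooth on $[0,1)$, and
$$I_b'(0)=\frac{(1-b^2)\operatorname{artanh}b}{2b}=\frac{\kappa(\omega)}2.$$
Hence $NI_b(x/\sqrt D)=\kappa(\omega)x/\sqrt2+O(x^2/N)$. The second claim follows from $\mathbb P(\chi_1^2\ge1+\sqrt2x)\asymp x^{-1/2}e^{-x/\sqrt2}$. $\square$

## Appendix B. Some Auxiliary Results

Besides the inequalities of Bernstein, Hoeffding, Rosenthal and Berry–Esseen, we use the following.

**(B1)** [Nagaev (1979)] For independent centered variables $Y_\ell$, $s>2$ and $u>0$,
$$\mathbb P\Big(\sum_\ell Y_\ell\ge u\Big)\le C_su^{-s}\sum_\ell\mathbb E|Y_\ell|^s+\exp\Big(-c_su^2\Big/\sum_\ell\mathbb EY_\ell^2\Big).$$

**(B2)** [Giné et al. (2000); Houdré and Reynaud-Bouret (2003)] Let the $Z_i$ be iid. Let $h_{ij}=h_{ji}$ be bounded symmetric functions with $\mathbb Eh_{ij}(y,Z_1)=0$ for all $y$. Suppose $\Gamma$ bounds each of
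$$\max_{i,j}\|h_{ij}\|_\infty,\qquad\max_i\sup_y\Big\{\sum_{j\ne i}\mathbb Eh_{ij}(y,Z_j)^2\Big\}^{1/2},\qquad\Big\{\sum_{i<j}\mathbb Eh_{ij}(Z_i,Z_j)^2\Big\}^{1/2}.$$
Then $\mathbb P(|\sum_{i<j}h_{ij}(Z_i,Z_j)|\ge u)\le C\exp(-c\sqrt{u/\Gamma})$, with universal constants.

**(B3)** [Grama and Haeusler (2000); Fan et al. (2013)] Let $X$ be a finite sum of martingale differences bounded by $\epsilon$. Suppose their conditional variances sum almost surely to a value in $[1-\epsilon,1+\epsilon]$. As $\epsilon\to0$, $\mathbb P(X\ge x)/\bar\Phi(x)\to1$ uniformly over such $X$ and $|x|\le\epsilon^{-1/4}$. Negative $x$ are covered by applying the cited results to $-X$.

**(B4)** [Esseen (1966)] Let $X$ be a random vector in $\mathbb R^d$, $d\le2$, with characteristic function $\varphi$. For each $u_0>0$,
$$\sup_y\mathbb P(X\in y+[0,1]^d)\le C(u_0)\int_{[-u_0,u_0]^d}|\varphi(u)|\,du.$$

## Appendix C. Lemmas Regarding the Zone of Normal Approximation

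Lemmas 7 and 8 use the notation and normalization of Section A.2, with $N^a\le q\le N^{2-a}$ and $N$ large.

**Lemma 7.** *(i) $\pi\le CqR^{-r}$.*

*(ii) For every $y\in\mathbb R^p$, $|d(y,Z_1')|\le4R$ and $\mathbb Ed(y,Z_1')^2\le C$.*

*(iii) $V\asymp1$. The function $g(y,z)=\mathbb E\{d(y,Z_1')d(z,Z_1')\}$ satisfies $|g|\le C$ and $\mathbb Eg(Z_1',Z_2')^2\le C/q$.*

*Proof.* Split the normalized vector $Z$ into $\lceil q\rceil$ consecutive blocks of length $\alpha$, the last possibly shorter. The norm of each block has $r$th moment at most $C$. The odd blocks are mutually independent, and so are the even blocks. Assumption 1 and Rosenthal's inequality give
$$\tau:=\operatorname{tr}\Sigma\asymp q,\qquad\|\Sigma\|_F^2\asymp q,\qquad\|\Sigma\|_{\rm op}\le C,$$
$$\operatorname{Var}|Z|^2\le Cq,\qquad\mathbb E(|Z_1-Z_2|^2-2\tau)^4\le Cq^2.$$

(i) Since $\tau=o(R^2)$, apply (B1) with $s=r/2$ and $u=R^2/4$ to the centered squared norms of the odd blocks, and then to those of the even blocks. The exponential term is at most $e^{-cR^2}$ and is negligible. In particular $P'\le2P$ and $q\sqrt\pi\to0$.

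(ii) For the bounded kernels, $|d|\le4\gamma\le4R$. For the Euclidean distance, the triangle inequality gives $|d(y,z)|\le2\mathbb E|z-Z_1'|\le4R$ whenever $|z|\le R$. Next, since $f$ is 1-Lipschitz,
$$\operatorname{Var}k(y,Z)\le\mathbb E\Big(|y-Z|-\sqrt{|y|^2+\tau}\Big)^2\le\frac{\operatorname{Var}|y-Z|^2}{|y|^2+\tau}\le\frac{C(|y|^2+q)}{|y|^2+\tau}\le C.$$
The same bound holds under $P'\le2P$. The function $d(y,\cdot)$ is the centered version of $k(y,\cdot)$ minus an average of such centered functions. Minkowski's inequality completes (ii).

(iii) Let $F(u)=f(\sqrt u)$. Then $F'(2\tau)\asymp q^{-1/2}$, and for all $u\ge0$,
$$|F(u)-F(2\tau)-F'(2\tau)(u-2\tau)|\le Cq^{-3/2}(u-2\tau)^2.$$
For $|u-2\tau|\le\tau$ this is Taylor's theorem. Otherwise it follows from $|F(u)-F(2\tau)|\le|u-2\tau|/\sqrt{2\tau}$.

Let $m'$ and $\Sigma'$ be the mean and covariance of $P'$. Double centering is a contraction in $L^2(P'\otimes P')$, so
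$$d(y,z)=-2F'(2\tau)(y-m')^\top(z-m')+e(y,z),\qquad\|e\|_{L^2(P'\otimes P')}\le Cq^{-1/2}.$$
Since $\mathbb E|Z|^4\le Cq^2$, the Cauchy–Schwarz inequality gives $\|\Sigma'-\Sigma\|_F\le Cq\sqrt\pi\to0$. The integral operator with kernel $d$ on $L^2(P')$ therefore has Hilbert–Schmidt norm $\sqrt V\asymp1$ and operator norm at most $Cq^{-1/2}$. Its square has kernel $g$, so $\mathbb Eg(Z_1',Z_2')^2\le C/q$. The bound $|g|\le C$ follows from (ii). $\square$

**Lemma 8.** *(i) For each fixed $y\in\mathbb R^p$ and fixed coefficients $|\iota_j|\le C/N$, w.o.p.*
$$\Big|\sum_j\iota_jd(y,Z_j')\Big|\le N^{-\eta/2},\qquad\sum_jd(y,Z_j')^2\le N^{2-\eta}.$$
*The probability bound is uniform in $y$. The same holds with $y=Z_i'$ and sums over $j\ne i$.*

*(ii) W.o.p., $\|M'\|_F^2=N^2V\{1+O(N^{-c})\}$ and $\|M'-\Pi M'\|_F\le CN^{1-\eta/2}$.*

*(iii) For some $c>0$, both $\mathbb P(G\ge x)/\bar\Phi(x)$ and $\mathbb P(T'\ge x)/\bar\Phi(x)$ tend to one, uniformly over $\mathcal P_N$ and $0\le x\le N^c$.*

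*Proof.* (i) By Lemma 7(ii), the first sum has centered terms bounded by $CN^{-\eta}$ and variance at most $C/N$. The second has nonnegative terms bounded by $16N^{2-2\eta}$ and mean at most $CN$. Apply Bernstein's inequality, conditioning on $Z_i'$ for the last assertion.

(ii) Take the Hoeffding decomposition of $N^{-2}\|M'\|_F^2$, whose mean is $(1-1/N)V$. By Lemma 7(ii), its linear part has summands bounded by $C/N$, and its degenerate part satisfies (B2) with $\Gamma\le CN^{-\eta}$. This proves the first claim. By (i), w.o.p. every row sum of $M'$ has modulus at most $N^{1-\eta/2}$. Proposition 1(iii) gives the second claim.

(iii) Write $G=\sum_j\xi_j$, where
$$\xi_j=\sum_{i<j}\iota_{ij}d(Z_i',Z_j'),\qquad\iota_{ij}=-\sqrt{2/V}\,\hat w_{ij}=O(1/N).$$
The $\xi_j$ are martingale differences, and $\mathbb EG^2=1$. Always $|\xi_j|\le CN$, and by (i), w.o.p. $\max_j|\xi_j|\le N^{-\eta/2}$.

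The sum of the conditional variances is
$$\sum_{i,l}\beta_{il}\,g(Z_i',Z_l'),\qquad\beta_{il}=\sum_{j>\max(i,l)}\iota_{ij}\iota_{lj}=O(1/N).$$
Its diagonal part has mean one and summands bounded by $C/N$. By Lemma 7(iii), its off-diagonal part satisfies (B2) with $\Gamma\le C(N^{-1/2}+q^{-1/2})$. The sum is thus $1+O(N^{-c})$ w.o.p.

Let $\bar\xi_j$ be $\xi_j\mathbb I\{|\xi_j|\le N^{-\eta/2}\}$ minus its conditional mean. Then
$$\mathbb E|\xi_j-\bar\xi_j|+\mathbb E|\xi_j^2-\bar\xi_j^2|\le CN^2e^{-N^c}.$$
By Markov's inequality, w.o.p. this replacement changes both the sum and the total conditional variance by at most $1/N$. Choose $\epsilon=N^{-c}$ with $c$ so small that $|\bar\xi_j|\le\epsilon$ and, w.o.p., the total conditional variance lies in $[1-\epsilon,1+\epsilon]$.

We now stop and extend the martingale, as in Bolthausen (1982). Stop just before the accumulated conditional variance would exceed $1+\epsilon$; this is a stopping time, since that variance is predictable. Let $v$ be the variance accumulated. Append $j_0=\lceil\epsilon^{-2}\rceil$ steps of size $\{(1-\epsilon-v)_+/j_0\}^{1/2}$ with independent uniform signs.

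The resulting sum satisfies the hypotheses of (B3), and w.o.p. it is within $1/N$ of $G$. By (1) and (ii), also $T'=\{1+O(N^{-c})\}G$ w.o.p. For $x$ below a sufficiently small power of $N$, these perturbations change $\bar\Phi(x)$ by a factor $1+o(1)$, and the exceptional probabilities are $o(\bar\Phi(x))$. $\square$

**Lemma 9.** *Let $O\subset\{1,\dots,n\}$ have size $\nu\to\infty$. Suppose the $K_{ij}$, $i<j$, are pairwise independent with variances at most 4. Suppose their means are $m_0,m_1,m_2$ according to the number of indices in $O$, and that $\Delta=2m_1-m_0-m_2\ge cN$. Then $T\ge\{1-o(1)\}\nu\omega/\sqrt2$ with probability at least $1/2$.*

*Proof.* Modulo $\mathcal H^\perp$, we have $K=-\Delta H+E$. Here $H$ is the adjacency matrix of the complete graph on $O$, and $E=K-\mathbb EK$. We have $\mathbb E\|E\|_F^2\le4N^2$ and $\mathbb E\langle\hat w,E\rangle^2\le8$. So with probability at least $1/2$, both $\|E\|_F\le4N$ and $|\langle\hat w,E\rangle|\le6$. On this event, Proposition 1 gives
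$$T\ge\sqrt D\,\frac{\Delta\nu(\nu-1)\hat w_{12}-6}{\Delta\nu+4N}=\{1-o(1)\}\frac{\nu\omega}{\sqrt2}.\qquad\square$$

## Appendix D. A Lemma Regarding the Worst Case

The next lemma bounds an exponential moment restricted to $S$ while keeping the factor $N^{-1/2}$.

**Lemma 10.** *Let $\eta\in(0,1)$, $\sigma\in(0,1]$ and $c_0>0$. Let $\mu=\bigotimes_i\mu_i$ be a positive product measure on $\{-1,1\}^N$. Put $\zeta_i=\varepsilon_i-m_i$ for given real numbers $m_i$, and suppose that*
$$\int e^{y\zeta_i}\,d\mu_i\le e^{\sigma^2y^2/2}\qquad\text{for all }i\text{ and all real }y.$$
*Suppose also that, for all but at most $\eta N/8$ indices, each sign carries at least a fraction $c_0$ of the mass of $\mu_i$. Let $B$ be symmetric with zero diagonal, and let the largest eigenvalue of $\sigma^2B$ be at most $1-\eta$. Then for every $u\in\mathbb R^N$,*
$$\int_S\exp\Big(\frac12\zeta^\top B\zeta+u^\top\zeta\Big)d\mu\le CN^{-1/2}\exp\{C(\|B\|_F^2+|u|^2)\},\qquad C=C(\eta,c_0).$$

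*Proof.* Let $F(\zeta)=\frac12\zeta^\top B\zeta+u^\top\zeta$. It is affine in each coordinate. We may therefore replace the $\zeta_i$, one at a time, by independent $\mathcal N(0,\sigma^2)$ variables without decreasing $\int e^F$. This comparison is standard; see, for example, Skórski (2027). Evaluating the Gaussian integral gives
$$\int e^Fd\mu\le\det(I-\sigma^2B)^{-1/2}e^{|u|^2/(2\eta)}\le\exp\Big\{\frac{\|B\|_F^2+|u|^2}{2\eta}\Big\}.\tag{11}$$
The last step uses $\operatorname{tr}B=0$ and $-\log(1-y)\le y+y^2/\eta$ for $y\le1-\eta$. This proves the lemma for bounded $N$.

For large $N$, let $\mathcal J$ be a uniformly random subset of $\{1,\dots,N\}$ of size $N'=\lfloor(1-\eta/4)N\rfloor$. Define
$$F_{\mathcal J}=\frac{N(N-1)}{2N'(N'-1)}\sum_{i,j\in\mathcal J}B_{ij}\zeta_i\zeta_j+\frac N{N'}\sum_{i\in\mathcal J}u_i\zeta_i.$$
Since $B$ has zero diagonal, $F$ is the average of $F_{\mathcal J}$ over $\mathcal J$. By Jensen's inequality, it suffices to bound $\int_Se^{F_{\mathcal J}}d\mu$ for each fixed $\mathcal J$.

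Integrate first over the coordinates outside $\mathcal J$, on which $F_{\mathcal J}$ does not depend. Each has total mass at most one, and at least $\eta N/8$ of them satisfy the condition on signs. By (B4), the measure of the set where their sum takes any prescribed value is at most $CN^{-1/2}$.

Finally, apply (11) to the coordinates in $\mathcal J$. The matrix of $F_{\mathcal J}$ is a principal submatrix of $B$, multiplied by $(1-\eta/4)^{-2}+o(1)$. After multiplication by $\sigma^2$, its largest eigenvalue is at most $1-\eta/3$ for large $N$. Thus (11) applies with $\eta/3$ in place of $\eta$, which completes the proof. $\square$
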